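\documentclass[11pt]{article}

\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\ud}{\mathrm d}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mP}{\mathbb P}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{How to lose to a Bayesian adversary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adversarially robust learning can be relaxed by letting the attacker sample from a Gibbs distribution. Ding, Jin, Latz, and Liu introduced the particle system Abram to train against such a Bayesian adversary. They proved that its McKean--Vlasov limit converges if learner and adversary are weakly coupled. This hypothesis excludes the low temperatures at which the relaxation is accurate.

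We determine when it can be dropped on strongly convex--strongly concave problems whose coupling is linear in the parameter. On these, Abram with a single particle always succeeds. With many particles, the answer is decided by one pointwise inequality for the loss profile at the robust optimum. If the inequality holds, Abram approaches the optimum exponentially fast, up to the relaxation error, for every coupling strength. If a polynomial profile in dimension at least eight violates it, then there is a problem with this profile on which, at all low temperatures, the McKean--Vlasov process circles forever and $N$ particles need time $\exp(\Theta(N))$. For quadratic profiles, the threshold is a curvature of $1+\sqrt3$ times the concavity constant. The inequality always fails when the attack budget is binding.
\end{abstract}

\section{Introduction}\label{Sec_intro}
Small, well-chosen changes to an input can alter the prediction of a machine learning model. The standard defence is to train against the worst such change, which leads to a minmax problem \citep{Madry}. \citet{Ding} replace the maximising attacker by a Bayesian one, who samples from a Gibbs distribution with inverse temperature $\gamma$. The minmax problem is recovered as $\gamma\to\infty$. Their method \emph{Abram} represents the attacker by $N$ Langevin particles. It moves the parameter along the averaged loss gradient plus $\gamma$ times an empirical covariance.

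Two theorems justify the method. On bounded time intervals, Abram approximates a McKean--Vlasov process as $N\to\infty$ \citep[Theorem 4.1]{Ding}. That process converges to the minimiser under a convexity assumption and a `small-Lipschitz' assumption \citep[Theorem 5.5]{Ding}. The latter fails for large $\gamma$. One may hope that it is needed only to rule out a slowly mixing attacker, and that it becomes superfluous for losses that are concave in the attack.

Related systems couple gradient descent to Langevin particles in order to fit latent variable models \citep{Kuntz} or to optimise through a sampler. In the latter setting, \citet{Marion} bound the average gradient when the learner is slowed down more and more. \citet{Zhang} prove contraction under a joint monotonicity condition, and show by an example that separate dissipativity of optimiser and sampler is not enough. For mean-field Langevin descent--ascent, which has no covariance term, the equilibrium is locally stable \citep{Seo}, but \citet{Mourrat} find oscillating solutions for payoffs with double wells. Descent--ascent cannot oscillate on strongly convex--strongly concave problems, since it is a contraction there.

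In the present work, we study Abram on such saddle-point problems. We call the loss at the robust optimum, viewed as a function of the attack, the \emph{profile} of the problem. We
\begin{itemize}
\item give an inequality for the profile under which Abram reaches the optimum up to the relaxation error, for every coupling strength and uniformly in time (Theorem~\ref{th:pos}),
\item show that the inequality is necessary: in dimension at least eight, every polynomial profile that violates it belongs to a problem on which the McKean--Vlasov process stays away from the optimum forever, for all large $\gamma$ (Theorem~\ref{th:neg}), and
\item show that $N$ particles then need time $\exp(\Theta(N))$ to come near the optimum, which is the worst possible order (Theorem~\ref{th:neg} and Proposition~\ref{prop:upper}).
\end{itemize}
In these examples, the attack distributions are uniformly log-concave, all stationary points of the Bayesian objective are close to the optimum, and one particle finds the optimum quickly. The failure is thus caused by the covariance term, and more particles prolong it.

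Our construction prescribes a periodic orbit and then fits a convex function to it. This idea is known from counterexamples in convex optimisation \citep{Bolte,Goujaud}. Like \citet{Mourrat}, we pass from a stable cycle at zero temperature to small positive temperatures. Here, however, the shape of the particle cloud survives in the limit and is what drives the cycle.

We describe the problem class in Section~\ref{Sec_problem} and the method in Section~\ref{Sec_Abram}. Section~\ref{Sec_pos} treats convergence and Section~\ref{Sec_neg} the lower bound. Section~\ref{Sec_concl} discusses the scope of the results.

\section{Saddle-point problems and their Bayesian relaxation}\label{Sec_problem}
Attacks $\xi$ lie in the closed ball $B\subset\R^d$ of radius $\varepsilon$. Parameters $\theta$ lie in a compact convex set $X\subset\R^n$ with non-empty interior. Given a loss $\Phi$ and $\gamma\ge1$, the worst-case and the Bayesian objective are
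\[
F_\infty(\theta)=\max_{\xi\in B}\Phi(\xi,\theta),\qquad F_\gamma(\theta)=\int_B\Phi(\xi,\theta)\,\pi^\gamma(\ud\xi|\theta),
\]
where $\pi^\gamma(\cdot|\theta)$ has density proportional to $\exp(\gamma\Phi(\cdot,\theta))$ on $B$. We write $\nu(\phi)=\int\phi\,\ud\nu$ and
\[
G(\theta,\nu)=\nu(\nabla_\theta\Phi(\cdot,\theta))+\gamma\Cov_\nu(\Phi(\cdot,\theta),\nabla_\theta\Phi(\cdot,\theta)),
\]
so that $\nabla F_\gamma(\theta)=G(\theta,\pi^\gamma(\cdot|\theta))$.

\begin{assumption}[Saddle-point problem]\label{ass:saddle}
The loss has the form $\Phi(\xi,\theta)=R(\theta)+\ip{\theta,f(\xi)}+g(\xi)$ with smooth $R,f,g$. There are $\lambda,\alpha>0$ such that $\nabla^2R\succeq\lambda I$ on $X$ and $\nabla_\xi^2\Phi\preceq-\alpha I$ on $B\times X$.
\end{assumption}

Such a loss has a unique saddle point $(\xi_*,\theta_*)$, and $\theta_*$ minimises $F_\infty$. Throughout, $C,c,\eta$ are positive constants that may change from line to line. They may depend on the problem, but not on $\gamma$, $N$, time, or the initial state. The relaxed problem has no stationary points far from $\theta_*$.

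\begin{proposition}\label{prop:relax}
Let Assumption~\ref{ass:saddle} hold. Every stationary point $\theta$ of $F_\gamma$ on $X$, and in particular every minimiser, satisfies $\norm{\theta-\theta_*}^2\le C/\gamma$.
\end{proposition}
\begin{proof}
Let $\pi=\pi^\gamma(\cdot|\theta)$ and let $\hat\xi$ maximise $\Phi(\cdot,\theta)$ on $B$. Then $(\xi-\hat\xi)\cdot\nabla_\xi\Phi(\xi,\theta)\le-\alpha\norm{\xi-\hat\xi}^2$. The field $(\xi-\hat\xi)e^{\gamma\Phi}$ points outwards on $\partial B$, so the divergence theorem gives $\pi(\norm{\cdot-\hat\xi}^2)\le d/(\alpha\gamma)$. The logarithm of a log-concave density on $\R^d$ has variance at most $d$ under that density \citep{FMW}, that is, $\Var_\pi(\gamma\Phi)\le d$. Hence,
\[
\norm{\nabla F_\gamma(\theta)-\nabla F_\infty(\theta)}=\norm{\pi(f)-f(\hat\xi)+\Cov_\pi(\gamma\Phi,f)}\le C\gamma^{-1/2}.
\]
Stationarity gives $\ip{\nabla F_\gamma(\theta),\theta-\theta_*}\le0$, and strong convexity gives $\ip{\nabla F_\infty(\theta),\theta-\theta_*}\ge\lambda\norm{\theta-\theta_*}^2$. The claim follows by subtraction.
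\end{proof}

\section{Abram and the profile condition}\label{Sec_Abram}
\subsection{Particle system and mean-field limit}
Let $W^1,\ldots,W^N$ be independent Brownian motions. Abram is the system
\begin{equation}\label{eq:abram}
\ud\theta^N_t=-G(\theta^N_t,\mu^N_t)\,\ud t+\ud k_t,\qquad
\ud\xi^i_t=\nabla_\xi\Phi(\xi^i_t,\theta^N_t)\,\ud t+\sqrt{2/\gamma}\,\ud W^i_t+\ud l^i_t,
\end{equation}
where $\mu^N_t$ is the empirical distribution of $\xi_t^1,\ldots,\xi_t^N$. The terms $l^i$ and $k$ are the normal reflections at $\partial B$ and $\partial X$. By convexity, $\ip{\xi^i_t-x,\ud l^i_t}\le0$ for all $x\in B$, and likewise for $k$. The McKean--Vlasov process is
\begin{equation}\label{eq:mv}
\ud\theta_t=-G(\theta_t,\mu_t)\,\ud t+\ud k_t,\qquad
\ud\xi_t=\nabla_\xi\Phi(\xi_t,\theta_t)\,\ud t+\sqrt{2/\gamma}\,\ud W_t+\ud l_t,
\end{equation}
where $\mu_t$ is the law of $\xi_t$. The coefficients are Lipschitz, so \eqref{eq:abram} is well-posed by \citet{Tanaka}, and \eqref{eq:mv} by an additional Picard iteration on the path of $\theta$.

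\citet{Ding} carry out their analysis at unit temperature. In the time variable $t/\gamma$, the equations above are theirs for the loss $\gamma\Phi$. As in their Example 3.3, we use a bounded parameter set, which we enforce through $k$. Their Lipschitz and strong convexity assumptions hold on $X$ for every $\gamma$, the latter because $\nabla_\theta G=\nabla^2R+\gamma\Cov_\nu(f,f)$. Their Neumann condition is incompatible with strong concavity, but it serves only to obtain ergodicity of the particles for fixed $\theta$, which concavity provides. Their small-Lipschitz assumption fails for large $\gamma$ unless $f$ is constant.

\subsection{The profile condition}
The \emph{profile} of the problem is $U(\xi)=\Phi(\xi_*,\theta_*)-\Phi(\xi,\theta_*)$. It is non-negative and $\alpha$-strongly convex on $B$. We replace the small-Lipschitz assumption by the inequality
\begin{equation}\label{eq:star}
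\norm{\nabla U(\xi)}^2\le4\alpha U(\xi)+2\alpha^2\norm{\xi-\xi_*}^2\qquad(\xi\in B).
\end{equation}
It involves neither $\lambda$ nor the size of $f$. Running the particles faster by a fixed factor amounts to rescaling $\theta$ and time, which leaves \eqref{eq:star} unchanged as well.

\begin{example}\label{ex:quad}
Let $U(\xi)=\frac12(\xi-\xi_*)^\top D(\xi-\xi_*)$ with $\xi_*$ in the interior of $B$. Then \eqref{eq:star} reads $D^2\preceq2\alpha D+2\alpha^2I$, that is,
\[
\norm D/\alpha\le1+\sqrt3.
\]
More generally, let $U$ be convex on $\R^d$ with an $L$-Lipschitz gradient, $\nabla U(\xi_*)=0$, and $L\le(1+\sqrt3)\alpha$. Then \eqref{eq:star} follows from $\norm{\nabla U}^2\le2LU$ and $2U\le L\norm{\xi-\xi_*}^2$. In contrast, if the attack budget is binding, in the sense that $\nabla U(\xi_*)\neq0$, then \eqref{eq:star} fails at $\xi=\xi_*$.
\end{example}

\section{Longtime behaviour under the profile condition}\label{Sec_pos}
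We first show that \eqref{eq:star} is sufficient. By Proposition~\ref{prop:relax}, one may replace $\theta_*$ in the following theorem by any minimiser of $F_\gamma$.

\begin{theorem}\label{th:pos}
Let Assumption~\ref{ass:saddle} and \eqref{eq:star} hold. Then, for all initial states and all $t\ge0$,
\[
\norm{\theta_t-\theta_*}^2\le C\Big(\gamma e^{-\eta t}+\frac1\gamma\Big),\qquad
\E\norm{\theta^N_t-\theta_*}^2\le C\Big(\gamma e^{-\eta t}+\frac1\gamma\Big)+\frac{C_\gamma}N,
\]
where $C_\gamma$ may also depend on $\gamma$. For $N=1$, we have $\E\norm{\theta^1_t-\theta_*}^2\le C(e^{-\eta t}+1/\gamma)$ even without \eqref{eq:star}.
\end{theorem}

The covariance term is controlled by a Poincar\'e inequality of a standard type.

\begin{lemma}\label{lem:poincare}
Under Assumption~\ref{ass:saddle}, $\Var_{\mu_t}(U)\le(\alpha\gamma)^{-1}\mu_t(\norm{\nabla U}^2)+Ce^{-2\alpha t}$.
\end{lemma}
\begin{proof}
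Fix the deterministic path $(\theta_t)_{t\ge0}$. Consider two solutions of the particle equation, driven by $W$ and by $W+\int_0^\cdot h_s\,\ud s$. By concavity and the sign of the reflection terms, their distance $\Delta$ satisfies $\ud\Delta\le(-\alpha\Delta+\sqrt{2/\gamma}\norm h)\,\ud t$. For equal starting points, this gives $\Delta_t\le(\alpha\gamma)^{-1/2}\norm h_{L^2}$. Thus, given $\xi_0$, the Malliavin derivative of $\xi_t$ exists and has operator norm at most $(\alpha\gamma)^{-1/2}$. The Gaussian Poincar\'e inequality bounds a variance by the mean square of the Malliavin derivative; see \citet[Chapter 5]{Bogachev} for both facts. Therefore,
\[
\Var(U(\xi_t)\,|\,\xi_0)\le(\alpha\gamma)^{-1}\E[\norm{\nabla U(\xi_t)}^2\,|\,\xi_0].
\]
For $h=0$ and different starting points, we get $\Delta_t\le2\varepsilon e^{-\alpha t}$. So $\E[U(\xi_t)|\xi_0]$ has variance at most $Ce^{-2\alpha t}$. The law of total variance concludes the proof.
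\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:pos}]
Let $u_t=\norm{\theta_t-\theta_*}^2$, $v_t=\E\norm{\xi_t-\xi_*}^2$, and $\psi_t(\xi)=\ip{\theta_t-\theta_*,f(\xi)-f(\xi_*)}$. Then $\Phi(\xi,\theta_t)-\Phi(\xi_*,\theta_t)=\psi_t(\xi)-U(\xi)$. Differential inequalities below are meant in integrated form. Since $\theta_*$ minimises $\Phi(\xi_*,\cdot)$ on $X$,
\begin{align}
\tfrac12\dot u_t&\le-\ip{\theta_t-\theta_*,\nabla_\theta\Phi(\xi_*,\theta_t)}-\mu_t(\psi_t)+\gamma\Cov_{\mu_t}(U-\psi_t,\psi_t)\nonumber\\
&\le-\lambda u_t-\mu_t(\psi_t)+\tfrac\gamma4\Var_{\mu_t}(U).\label{eq:u}
\end{align}
Here we used $\Cov(U-\psi,\psi)=\frac14\Var(U)-\Var(\psi-U/2)$. It\^o's formula and strong concavity give
\begin{equation}\label{eq:v}
\tfrac12\dot v_t\le\mu_t(\psi_t)-\mu_t(U)-\tfrac\alpha2v_t+d/\gamma.
\end{equation}
By Lemma~\ref{lem:poincare} and \eqref{eq:star}, $\frac\gamma4\Var_{\mu_t}(U)\le\mu_t(U)+\frac\alpha2v_t+C\gamma e^{-2\alpha t}$. Adding \eqref{eq:u} and \eqref{eq:v} yields
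\[
\tfrac12(\dot u_t+\dot v_t)\le-\lambda u_t+C\gamma e^{-2\alpha t}+d/\gamma.
\]
As $U\ge0$ and $|\mu_t(\psi_t)|\le C\sqrt{u_tv_t}$, inequality \eqref{eq:v} also gives $\frac12\dot v_t\le Cu_t-\frac\alpha4v_t+d/\gamma$. For small $\sigma>0$, the function $\mathcal E=u+(1+\sigma)v$ therefore satisfies $\dot{\mathcal E}\le-\eta\mathcal E+C(\gamma e^{-2\alpha t}+1/\gamma)$ with some $\eta<2\alpha$. Since $\mathcal E_0\le C$, the first bound follows. For $N=1$, the covariance vanishes. Then \eqref{eq:u} and \eqref{eq:v} hold in expectation without the variance term, and their sum gives the last claim.

For general $N$, condition on the initial state and start \eqref{eq:mv} from $(\theta^N_0,\mu^N_0)$. Let $\tilde\xi^i$ solve the particle equation with parameter $\theta_t$, noise $W^i$, and starting point $\xi^i_0$. These processes are independent and their laws average to $\mu_t$. So the empirical mean of a bounded function $\phi$ along them differs from $\mu_t(\phi)$ by at most $\norm\phi_\infty N^{-1/2}$ in $L^2$. Moreover, $G$ is a Lipschitz function of $\theta$ and the means of $f$, $g$, $gf$, and $ff^\top$. Gr\"onwall's inequality for $\E\norm{\theta^N_t-\theta_t}^2+N^{-1}\sum_i\E\norm{\xi^i_t-\tilde\xi^i_t}^2$ shows that this quantity is at most $C_\gamma/N$ for $t\le t_\gamma:=2\eta^{-1}\log\gamma$. This proves the second bound for $t\le t_\gamma$. For larger $t$, we apply it to the process restarted at time $t-t_\gamma$.
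\end{proof}

\section{Longtime behaviour without the profile condition}\label{Sec_neg}
We now show that \eqref{eq:star} is necessary. Let $\tau^N_\delta=\inf\{t\ge0:\norm{\theta^N_t-\theta_*}\le\delta\}$.

\begin{theorem}\label{th:neg}
Let $d\ge8$ and $\alpha>0$. Let $U$ be a polynomial with $\nabla^2U\succeq\alpha I$ on $B$, whose minimum over $B$ is $0$ and is attained at $\xi_*$. Suppose that \eqref{eq:star} fails. Then there are a problem $(X,\Phi)$ with profile $U$ that satisfies Assumption~\ref{ass:saddle} with this $\alpha$, and constants $\delta,\gamma_0>0$, with the following property. For every $\gamma\ge\gamma_0$, there is an initial state $(\theta_0,\mu_0)$ such that
\begin{enumerate}
\item[(i)] the solution $\theta_t$ of \eqref{eq:mv} does not converge, and $\norm{\theta_t-\theta_*}>\delta$ for all $t\ge0$;
\item[(ii)] Abram, started from $\theta_0$ and independent samples of $\mu_0$, satisfies
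\[
\mP(\tau^N_\delta\le t)\le C(1+t)e^{-cN}\qquad(t\ge0,\ N\ge1).
\]
\end{enumerate}
\end{theorem}

In particular, $\E\tau^N_\delta\ge e^{cN}$ for large $N$. No saddle-point problem is worse.

\begin{proposition}\label{prop:upper}
Let Assumption~\ref{ass:saddle} hold and let $\delta>0$. Then $\E\tau^N_\delta\le(1+\log\gamma)e^{CN}$ for all initial states, where $C$ depends on $\delta$.
\end{proposition}

The proof of Theorem~\ref{th:neg} rests on the zero-temperature limit of Abram. As we show in Section~\ref{Subs_temp}, a cloud of particles with mean $m$ and covariance $\Sigma/\gamma$ approximately follows
\begin{equation}\label{eq:ode}
\begin{aligned}
\dot\theta&=-\nabla R(\theta)-f(m)-Df(m)\,\Sigma\,\nabla_\xi\Phi(m,\theta),\\
\dot m&=\nabla_\xi\Phi(m,\theta),\\
\dot\Sigma&=2I+\nabla^2_\xi\Phi(m,\theta)\,\Sigma+\Sigma\,\nabla^2_\xi\Phi(m,\theta).
\end{aligned}
\end{equation}
With $(-\nabla_\xi^2\Phi)^{-1}$ in place of $\Sigma$, the first two lines are the total gradient dynamics of \citet{Evtushenko} and \citet{Fiez}. In Abram, the symmetric matrix $\Sigma$ lags behind this value.

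\begin{proposition}\label{prop:cycle}
Let $U$ be as in Theorem~\ref{th:neg}. There is a problem with profile $U$, satisfying Assumption~\ref{ass:saddle} with the given $\alpha$, for which \eqref{eq:ode} has an exponentially attracting periodic orbit $\Gamma$. On $\Gamma$, we have $\theta\in\operatorname{int}X\setminus\{\theta_*\}$, $m\in\operatorname{int}B$, and $\Sigma\succ0$. Two coordinates of $\theta$ do not enter $\ip{\theta,f}$ and wind around the origin with positive angular speed.
\end{proposition}

We prove this in the next two subsections. Replacing $(\Phi,\gamma,t)$ by $(\Phi/\alpha,\alpha\gamma,\alpha t)$, we assume there that $\alpha=1$. By continuity, \eqref{eq:star} fails at an interior point of $B$, and we move the origin of $\R^d$ to that point. With $a=-\frac12\nabla U(0)$, we then have
\begin{equation}\label{eq:fail}
U(0)+\tfrac12\norm{\xi_*}^2<\norm a^2.
\end{equation}

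\subsection{Rotating waves}
A \emph{wave} is a triple $(\Omega,\bar m,H)$ consisting of a skew-symmetric matrix $\Omega$, a vector $\bar m$ in its range, and a symmetric matrix $H\succ0$. It defines $\bar b=\Omega\bar m$ and the potential
\[
w^0(\xi)=\bar b\cdot(\xi-\bar m)-\tfrac12(\xi-\bar m)^\top H(\xi-\bar m).
\]
Let this potential rotate with angular velocity $\beta\Omega$. In the frame that rotates with it, the last two lines of \eqref{eq:ode} become
\begin{equation}\label{eq:frame}
\dot m=\nabla w^0(m)-\beta\Omega m,\qquad\dot\Sigma=2I-H\Sigma-\Sigma H-\beta[\Omega,\Sigma],
\end{equation}
where $[\Omega,\Sigma]=\Omega\Sigma-\Sigma\Omega$. For $\beta=1$, this system is affine, its linear part $\mathsf A$ is strictly dissipative, and it has a unique equilibrium $(\bar m,\bar\Sigma)$, with $\bar\Sigma\succ0$. Put $\bar q=\bar\Sigma\bar b$, $\bar m_s=e^{s\Omega}\bar m$, and $\bar q_s=e^{s\Omega}\bar q$. For a function $w$, let
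\[
\Psi_w(s)=w(\bar m_{-s})+\nabla w(\bar m_{-s})\cdot\bar q_{-s}.
\]
The torque that the cloud exerts on the learner will turn out to be
\[
T(m,\Sigma)=b^\top(I-\Sigma H)\Omega m+b^\top\Omega\Sigma b,\qquad b=\nabla w^0(m).
\]
We define two numbers $P$ and $Q$ and obtain by differentiation that
\begin{equation}\label{eq:PQ}
\begin{aligned}
P&:=T(\bar m,\bar\Sigma)=-\Psi_{w^0}'(0),\\
Q&:=\Psi_{w^0}''(0)=\bar b^\top\Omega^2\bar q-\bar b^\top H\bar b-2\bar b^\top H\Omega\bar q-(\Omega\bar b)^\top H\bar q.
\end{aligned}
\end{equation}
We call the wave \emph{stable} if $P>0$ and the Jacobian of \eqref{eq:frame} with the feedback $\beta=T(m,\Sigma)/P$, taken at $(\bar m,\bar\Sigma)$, has all its eigenvalues in the open left half-plane.

Let $\mathsf B$ be the derivative of the right-hand side of \eqref{eq:frame} in $\beta$, and let $\mathsf C$ be the derivative of $T$, both at the equilibrium. The function
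\[
Z(z)=P-\mathsf C(z-\mathsf A)^{-1}\mathsf B
\]
is continuous on $\{\operatorname{Re}z\ge0\}$ and tends to $P$ at infinity. The above Jacobian has characteristic polynomial $\det(z-\mathsf A)Z(z)/P$. So a wave with $P>0$ is stable if and only if $\inf_{\operatorname{Re}z\ge0}|Z(z)|>0$.

\begin{lemma}\label{lem:wave}
There are a wave in $\R^d$ and $\omega>0$ such that
\begin{enumerate}
\item[(a)] $e^{2\pi\Omega/\omega}=I$, $\Omega\xi_*=0$, and the curve $\bar m_s$ lies in $\operatorname{int}B$ and has least period $2\pi/\omega$;
\item[(b)] $H\succ I$, $\bar m\cdot\bar q<0$, and
\[
\Lambda:=\max_s\big[U(\bar m_s)+\nabla U(\bar m_s)\cdot\bar q_s\big]+\bar b\cdot\bar q<-\tfrac12\norm{\xi_*-\bar m}^2;
\]
\item[(c)] the wave is stable and $Q>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
As $d\ge8$, there are three mutually orthogonal planes $E_1,E_2,E_3$ that are orthogonal to $a$ and $\xi_*$. We construct three waves and take their direct sum. Let $J=\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$.

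\emph{Step 1: a wave on $(E_2\oplus E_3)^\perp$ with (a) and (b).} Here, the cloud is a thin needle that precesses around $a$. Let $\sigma>0$ be small and $\omega=\sigma^{-2}$. Let $\Omega$ be $\omega J$ on $E_1$ and $0$ on its complement. With a unit vector $e_1\in E_1$ and $e_2=Je_1$, put
\[
\bar m=\sigma\norm ae_1,\qquad e=\sqrt{1-2\sigma^2}\,\frac a{\norm a}+\sigma(e_2-e_1).
\]
Then $\norm e=1$ and $e\cdot\bar b=\norm a$. For $\sigma_1=1-\sigma$ and $\sigma_2>0$, define
\[
\bar\Sigma=\sigma_1ee^\top+\sigma_2(I-ee^\top),\qquad H=\bar\Sigma^{-1}-\frac{[\Omega,\bar\Sigma]}{\sigma_1+\sigma_2}.
\]
The matrix $[\Omega,\bar\Sigma]=(\sigma_1-\sigma_2)(\Omega e\,e^\top+e(\Omega e)^\top)$ is off-diagonal with respect to $\R e\oplus e^\perp$. Hence $H\bar\Sigma+\bar\Sigma H+[\Omega,\bar\Sigma]=2I$, as required. The diagonal blocks of $H$ are $1/\sigma_1>1$ and $I/\sigma_2$, and the off-diagonal block has norm at most $\omega$. So $H\succ I$ for small $\sigma_2$. As $\sigma_2\to0$,
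\[
\bar q\to\sigma_1\norm ae,\qquad\bar b\cdot\bar q\to\sigma_1\norm a^2,\qquad\bar m\cdot\bar q\to-\sigma_1\sigma^2\norm a^2<0.
\]
If we then let $\sigma\to0$, we have $\bar m_s\to0$ and $\bar q_s\to a$ uniformly in $s$, and thus $\Lambda\to U(0)-\norm a^2$. By \eqref{eq:fail}, we can fix $\sigma$ and $\sigma_2$ such that (a) and (b) hold.

\emph{Step 2: a stable wave on $E_2$.} Take $\Omega=J$, $\bar m=(1,0)$, and $H=I+\kappa\left(\begin{smallmatrix}1&-1\\-1&-1\end{smallmatrix}\right)$. Substitute $\Sigma=I+\kappa S$. The equations for $(m,S)$, their equilibrium, and $T/\kappa$ extend smoothly to $\kappa=0$, so it suffices to check stability there. At $\kappa=0$, the trace of $S$ decays autonomously at rate $2$, and we may set it to zero. With $m=(x,y)$ and $S=\left(\begin{smallmatrix}u&v\\v&-u\end{smallmatrix}\right)$, we get
\begin{gather*}
\dot x=1-x+\beta y,\quad\dot y=1-y-\beta x,\quad\dot u=-2-2u+2\beta v,\quad\dot v=2-2v-2\beta u,\\
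T/\kappa=(2-x-y)(x+u)+(x-y)(v-y).
\end{gather*}
The equilibrium is $(x,y,u,v)=(1,0,0,1)$. There, $T/\kappa$ has value $2$ and gradient $(1,-3,1,1)$. Consequently,
\[
\frac{Z(z)}\kappa=2-\frac{3z+2}{z^2+2z+2}-\frac{2z}{z^2+4z+8}=\frac{2z^4+7z^3+18z^2+12z+16}{(z^2+2z+2)(z^2+4z+8)}.
\]
The numerator has positive coefficients, and $7\cdot18\cdot12=1512>1072=2\cdot12^2+7^2\cdot16$. By the Routh--Hurwitz criterion, its roots have negative real parts. We fix a small $\kappa>0$ for which the wave is stable.

\emph{Step 3: a wave on $E_3$ with $Q>0$.} Take $\Omega=J$, $\bar m=(1,1)$, and $H=\left(\begin{smallmatrix}1/2&-3/5\\-3/5&2\end{smallmatrix}\right)$. Then $\bar\Sigma=\operatorname{diag}(2,\frac12)$, $\bar b=(-1,1)$, and $\bar q=(-2,\frac12)$. Formula \eqref{eq:PQ} gives $Q=-2.5-3.7+9.3+0.9=4$.

\emph{Step 4: the sum.} The quantities $P$, $Q$, $Z$, $\bar b\cdot\bar q$, and $\bar m\cdot\bar q$ are additive under direct sums. Replacing a wave by $(p\Omega,r\bar m,pH)$, with $p,r>0$, has the effect
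\[
\bar q\mapsto r\bar q,\quad\bar b\cdot\bar q\mapsto pr^2\,\bar b\cdot\bar q,\quad P\mapsto p^2r^2P,\quad Z(z)\mapsto p^2r^2Z(z/p),\quad Q\mapsto p^3r^2Q.
\]
For a large integer $j$, we scale the second wave with $(p,r^2)=(\omega j^2,j^{-3})$ and the third with $(p,r^2)=(\omega j^4,j^{-8})$. Their contributions to $\bar m$, $\bar q$, and $\bar b\cdot\bar q$ tend to zero, their frequencies are multiples of $\omega$, and their matrices $H$ eventually exceed $I$. Thus, the sum satisfies (a) and (b). The second wave contributes at least $cj$ to $P$, and a term of modulus at least $cj$ to $Z$, uniformly on $\{\operatorname{Re}z\ge0\}$. The other two contribute $O(1)$ to both. So the sum is stable. Finally, $Q=4\omega^3j^4+O(j^3)>0$.
\end{proof}

\subsection{From a wave to a loss}
We fix the wave from Lemma~\ref{lem:wave} and a closed ball $\hat B\supset B$ centred at the origin. We shall twice need a convex function that is strongly curved at one point but small overall. Let $h$ be a smooth, even, convex function on $\R$ with $h(t)=t^2/2$ for $|t|\le1$ and $|h'|\le2$. For $M\succeq0$ and $r>0$, the function $h_{M,r}(x)=r^2h(\norm{M^{1/2}x}/r)$ is smooth and convex. It equals $\frac12x^\top Mx$ near $0$, and
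\begin{equation}\label{eq:huber}
0\le h_{M,r}(x)\le2r\norm{M^{1/2}x}.
\end{equation}

\begin{lemma}\label{lem:potential}
There is a polynomial $w$ that agrees with $w^0$ to third order at $\bar m$ and satisfies $\nabla^2w\prec-I$ on $\hat B$, $w(\xi_*)>\Lambda$, and
\begin{equation}\label{eq:D}
D_w(s):=\Psi_w(s)-\Psi_w(0)+\frac P\omega\sin(\omega s)\ge cs^2\qquad(|s|\le\pi/\omega).
\end{equation}
\end{lemma}
\begin{proof}
For small $\sigma,r>0$, let
\[
w^1(\xi)=\bar b\cdot(\xi-\bar m)-\tfrac{1+\sigma}2\norm{\xi-\bar m}^2-h_{H-(1+\sigma)I,r}(\xi-\bar m).
\]
Then $w^1=w^0$ near $\bar m$ and $\nabla^2w^1\preceq-(1+\sigma)I$. Since $\bar b$ is orthogonal to $\xi_*$ and $\bar m$, Lemma~\ref{lem:wave}(b) and \eqref{eq:huber} give $w^1(\xi_*)>\Lambda$. By \eqref{eq:PQ} and $Q>0$, there is $s_0\in(0,\pi/\omega)$ such that \eqref{eq:D} holds for $w^1$ and $|s|\le s_0$.

We next repair the range $s_0\le|s|\le\pi/\omega$. Choose $\rho>0$ smaller than the minimum of $\norm{\bar m_s-\bar m}^2$ over this range. Let $\Pi$ be the orthogonal projection onto the range of $\Omega$. For $0<\kappa<1/2$, consider the convex function
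\[
u(\xi)=(1-\kappa)(\norm{\Pi\xi}^2-\norm{\bar m}^2)+\kappa(\norm{\Pi\xi-\bar m}^2-\rho).
\]
It is negative at $\bar m$ and at $\xi_*$, and $u(\bar m_s)=\kappa(\norm{\bar m_s-\bar m}^2-\rho)$. With $u_+=\max(u,0)$,
\[
\Psi_{u_+^5}(s)=u_+(\bar m_{-s})^4\,\big(10\,\bar m\cdot\bar q+O(\kappa)\big).
\]
Recall that $\bar m\cdot\bar q<0$. For small $\kappa$, this expression is therefore non-positive for all $s$ and negative for $s_0\le|s|\le\pi/\omega$. So for large $K$, the $C^4$ function $w^2=w^1-Ku_+^5$ has all the required properties, except that it is not a polynomial.

Finally, approximate $w^2$ in $C^3(\hat B)$ by a polynomial, and subtract the cubic Taylor polynomial of the error at $\bar m$. The corrected error is still small in $C^3$. It changes $D_{w^2}$ by a $C^2$-small function that vanishes at $0$ together with its derivative. All inequalities persist.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cycle}]
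\emph{Step 1: the parameter space.} Let $\mathcal P$ be the space of polynomials on $\R^d$ of degree at most $\max(\deg w,\deg U)$. We identify $\R^n$ with $\mathcal P\times\R^2$, where $\norm{(\phi,v)}^2=\sigma\int_{\hat B}\phi^2+\norm v^2$ and $\sigma>0$ is small. Define $f$ by $\ip{(\phi,v),f(\xi)}=\phi(\xi)$, and let $g=0$. The maps
\[
e^{sA}(\phi,v):=(\phi\circ e^{-s\Omega},e^{\omega sJ}v)
\]
form a periodic orthogonal group, and $f(e^{s\Omega}\xi)=e^{sA}f(\xi)$. Put
\[
\theta_*=(-U,0),\qquad\bar\theta=(w,\bar v),\qquad\bar\theta_s=e^{sA}\bar\theta,
\]
where $\bar v\ne0$ is chosen such that $\norm{A\bar\theta}^2=P$. This is possible for small $\sigma$, and then $\ip{A\bar\theta,\bar\theta_s}=P\omega^{-1}\sin(\omega s)+O(\sigma s^2)$. Let $X$ be the intersection of $\{(\phi,v):\nabla^2\phi\preceq-I\text{ on }B\}$ with a large closed ball. It contains $\theta_*$, and its interior contains the curve $\bar\theta_s$.

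\emph{Step 2: the regulariser.} For $\bar\theta_t$ to solve the first line of \eqref{eq:ode}, the gradient of $R$ at $\bar\theta$ has to be
\[
p=-A\bar\theta-f(\bar m)-Df(\bar m)\bar q.
\]
Fix $r_*\in(\Lambda,w(\xi_*))$. By Lemma~\ref{lem:potential}, we can fix $\sigma$ so small that, for $|s|\le\pi/\omega$,
\begin{equation}\label{eq:interp}
\begin{aligned}
\ip{p,\bar\theta_s-\bar\theta}&=-D_w(s)+O(\sigma s^2)\le-cs^2,\\
\ip{e^{sA}p,\theta_*-\bar\theta_s}&=U(\bar m_s)+\nabla U(\bar m_s)\cdot\bar q_s+\bar b\cdot\bar q+O(\sigma)<r_*,\\
\ip{f(\xi_*),\bar\theta_s-\theta_*}&=w(\xi_*)>r_*.
\end{aligned}
\end{equation}
Let $\Pi_0$ be the orthogonal projection of $\R^n$ onto $(A\bar\theta)^\perp$. For $\lambda,K,r>0$, define
\begin{align*}
\rho(\theta)&=\ip{p,\theta-\bar\theta}+\tfrac\lambda2\norm{\theta-\bar\theta}^2+h_{K\Pi_0,r}(\theta-\bar\theta),& R_1(\theta)&=\max_s\rho(e^{-sA}\theta),\\
R_2(\theta)&=r_*-\ip{f(\xi_*),\theta-\theta_*}+\tfrac\lambda2\norm{\theta-\theta_*}^2,& R_0&=\max(R_1,R_2).
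\end{align*}
All four functions are $\lambda$-strongly convex. Note that $\norm{\Pi_0(\bar\theta_s-\bar\theta)}\le Cs^2$. By \eqref{eq:interp} and \eqref{eq:huber}, we can fix $\lambda$ such that, for every $K$ and all sufficiently small $r$,
\[
\rho(\bar\theta_s)\le-cs^2,\qquad R_1(\theta_*)<r_*,\qquad R_2(\bar\theta_s)<0\qquad(|s|\le\pi/\omega).
\]
Hence $R_1(\bar\theta_s)=0$, $R_0=R_1$ near the curve $\bar\theta_s$, and $R_0=R_2$ near $\theta_*$. At $\theta=\bar\theta$, the maximum defining $R_1$ is attained only at $s=0$ modulo the period, and it is non-degenerate. By the implicit function theorem, $R_1$ is smooth near $\bar\theta$, and $\nabla R_1(\bar\theta)=p$. The quadratic Taylor polynomial of $(s,x)\mapsto\rho(e^{-sA}(\bar\theta+x))$ at $(0,0)$ depends on $K$ and $r$ only through the term $\frac K2\norm{\Pi_0x}^2$. Therefore,
\begin{equation}\label{eq:hess}
\nabla^2R_1(\bar\theta)=M+K\Pi_0,
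\end{equation}
with $M$ independent of $K$ and $r$.

\emph{Step 3: stability.} With $R=R_1$, system \eqref{eq:ode} is equivariant under the rotations $(\theta,m,\Sigma)\mapsto(e^{sA}\theta,e^{s\Omega}m,e^{s\Omega}\Sigma e^{-s\Omega})$. At $(\bar\theta,\bar m,\bar\Sigma)$, its right-hand side is $(A\bar\theta,\Omega\bar m,[\Omega,\bar\Sigma])$. So this point rotates at unit speed and traces a periodic orbit. In the uniformly rotating frame, it is an equilibrium. By \eqref{eq:hess}, the Jacobian there is $\mathsf L-K\Pi_0$, where $\mathsf L$ does not depend on $K$ and $\Pi_0$ is extended by zero to $(m,\Sigma)$. As $K\to\infty$, a Schur complement shows that $n-1$ eigenvalues are $-K+O(1)$. The others converge, with multiplicity, to the eigenvalues of the compression $\mathsf L_0$ of $\mathsf L$ to $\ker\Pi_0$.

This compression is the Jacobian of the system in which $\theta$ is confined to the curve $\bar\theta_s$ and $\dot\theta$ is projected onto the tangent. In that system, $\dot s=\ip{A\bar\theta_s,\dot\theta}/P$, and $R_1$ does not contribute because it is constant on the curve. We express $(m,\Sigma)$ in the frame that rotates with $s$. The polynomial component of $A\bar\theta$ is $-\nabla w(\xi)\cdot\Omega\xi$. So, with $b=\nabla w(m)$,
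\[
P\dot s=b\cdot\Omega m+\big(\nabla^2w(m)\Omega m+\Omega^\top b\big)\cdot\Sigma b.
\]
As $w$ and $w^0$ agree to third order at $\bar m$, we may replace $w$ by $w^0$ without changing the linearisation. Then $\dot s=T(m,\Sigma)/P$, and $(m,\Sigma)$ solves \eqref{eq:frame} with $\beta=\dot s$. The wave is stable, so $\mathsf L_0$ has a simple eigenvalue $0$, which belongs to the phase, and otherwise only eigenvalues with negative real part. By symmetry, $0$ is an eigenvalue of $\mathsf L-K\Pi_0$ for every $K$. For large $K$, all non-trivial Floquet multipliers of the periodic orbit thus lie inside the unit disc. We fix such a $K$ and a corresponding $r$.

\emph{Step 4: smoothing.} Let $R$ be the convolution of $R_0$ with a narrow, even mollifier. It is smooth and $\lambda$-strongly convex, so Assumption~\ref{ass:saddle} holds. Since $R_2$ is quadratic, $\nabla R(\theta_*)=-f(\xi_*)$. Thus $(\xi_*,\theta_*)$ is the saddle point, and the profile is $U$. Near the curve $\bar\theta_s$, the function $R$ is $C^2$-close to $R_1$. A hyperbolic attracting periodic orbit persists under $C^1$-small changes of the vector field. This gives $\Gamma$, and the component $v$ provides the two winding coordinates.
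\end{proof}

\subsection{Positive temperature and finitely many particles}\label{Subs_temp}
It remains to compare Abram with \eqref{eq:ode}. Although the particles interact, their spread is dominated by independent processes. Let $\zeta_t$ solve the reflected particle equation without noise, driven by the same parameter path as the particles.

\begin{lemma}\label{lem:dom}
Let Assumption~\ref{ass:saddle} hold, and let $\gamma\norm{\xi^i_0-\zeta_0}^2\le y_0$ for all $i$ and some constant $y_0$. Then $\gamma\norm{\xi^i_t-\zeta_t}^2\le Y^i_t$ for all $t$, where $Y^1,\ldots,Y^N$ are independent. Each has the law of $\norm O^2$, where $\ud O_t=-\alpha O_t\,\ud t+\sqrt2\,\ud W_t$ in $\R^d$ and $\norm{O_0}^2=y_0$. The same bound holds for the particle in \eqref{eq:mv}.
\end{lemma}
\begin{proof}
Let $\tilde W^i$ be the integral against $W^i$ of a unit vector in the direction of $\xi^i-\zeta$. By L\'evy's characterisation, these are independent Brownian motions. By It\^o's formula, concavity, and the sign of the reflection terms, $\tilde Y^i=\gamma\norm{\xi^i-\zeta}^2$ solves
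\[
\ud Y=(2d-2\alpha Y)\,\ud t+\sqrt{8Y}\,\ud\tilde W^i
\]
up to a non-increasing term. Let $Y^i$ be the strong solution of this equation with initial value $y_0$. Since $\ud\ip{\tilde Y^i-Y^i}\le8|\tilde Y^i-Y^i|\,\ud t$, the difference has no local time at zero \citep[Lemma IX.3.3]{RY}. Tanaka's formula then gives $\E(\tilde Y^i_t-Y^i_t)_+\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:neg}]
Take the problem from Proposition~\ref{prop:cycle} and write \eqref{eq:ode} as $\dot x=V(x)$.

\emph{Step 1: moment equations.} Let $B'\subset\operatorname{int}B$ be a concentric closed ball whose interior contains the $m$-component of $\Gamma$. Let $\chi:B\to B$ be a smooth radial map that is the identity on $B'$, maps $B\setminus B'$ outside $\operatorname{int}B'$, and has zero normal derivative on $\partial B$. We track
\[
x_t=(\theta^N_t,m_t,\Sigma_t),\qquad m_t=\mu^N_t(\chi),\qquad\Sigma_t=\gamma\Cov_{\mu^N_t}(\chi,\chi).
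\]
Fix a small $\delta>0$ and a compact neighbourhood $\mathcal N$ of $\Gamma$ on which $\theta\in\operatorname{int}X$, $\norm{\theta-\theta_*}>\delta$, and $m\in\operatorname{int}B'$, and on which $V$ turns the two winding coordinates with positive angular speed.

Suppose that $x_t\in\mathcal N$. Every smooth $\phi$ then satisfies
\[
\phi(\xi)=\phi(m_t)+\nabla\phi(m_t)\cdot(\chi(\xi)-m_t)+O(\norm{\chi(\xi)-m_t}^2)\qquad(\xi\in B).
\]
On $B'$ this is Taylor's formula, and outside $B'$ the quantity $\norm{\chi(\xi)-m_t}$ is bounded below. With $\Theta_t=\gamma\mu^N_t(\norm{\chi-m_t}^3)$, we obtain for smooth $\phi,\psi$ that
\begin{equation}\label{eq:closure}
\mu^N_t(\phi)=\phi(m_t)+O(1/\gamma),\qquad\gamma\Cov_{\mu^N_t}(\phi,\psi)=\nabla\phi(m_t)^\top\Sigma_t\nabla\psi(m_t)+O(\Theta_t).
\end{equation}
Let $\mathcal L\chi=D\chi\nabla_\xi\Phi+\gamma^{-1}\Delta\chi$, which equals $\nabla_\xi\Phi$ on $B'$. It\^o's formula for $\chi(\xi^i_t)$ contains no boundary term. It shows that $m_t$ has drift $\mu^N_t(\mathcal L\chi)$ and that $\Sigma_t$ has drift
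\[
\gamma\Cov_{\mu^N_t}(\mathcal L\chi,\chi)+\gamma\Cov_{\mu^N_t}(\chi,\mathcal L\chi)+2(1-1/N)\,\mu^N_t(D\chi D\chi^\top).
\]
The martingale part of $\ud m_t$ is $\sqrt{2/\gamma}\,N^{-1}\sum_iD\chi(\xi^i_t)\ud W^i_t$. That of $\ud\Sigma_t$ is $\sqrt{2\gamma}\,N^{-1}\sum_i(\chi(\xi^i_t)-m_t)(D\chi(\xi^i_t)\ud W^i_t)^\top$ plus its transpose. Together with \eqref{eq:closure}, this gives, until $x_t$ leaves $\mathcal N$,
\begin{equation}\label{eq:pert}
\ud x_t=V(x_t)\,\ud t+e_t\,\ud t+\ud M_t,\qquad\norm{e_t}\le C\Big(\Theta_t+\frac1\gamma+\frac1N\Big),\qquad\ud\ip M_t\le\frac CN\,\ud t.
\end{equation}
For the McKean--Vlasov process, the same holds with $\mu_t$ in place of $\mu^N_t$, and without $M$ and $1/N$.

\emph{Step 2: trapping.} The orbit $\Gamma$ is exponentially attracting. So there are $r,t_0>0$ such that solutions of $\dot x=V(x)$ starting within $r$ of $\Gamma$ keep distance $r$ from the complement of $\mathcal N$, and are within $r/2$ of $\Gamma$ at time $t_0$. Divide time into the windows $I_j=[jt_0,(j+1)t_0]$. By Gr\"onwall's inequality, there is $\sigma>0$ with the following property. If $x_{jt_0}$ is within $r$ of $\Gamma$ and
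\begin{equation}\label{eq:good}
\sup_{t\in I_j}\Big\|\int_{jt_0}^te_s\,\ud s+M_t-M_{jt_0}\Big\|\le\sigma,
\end{equation}
then $x_t$ stays in $\mathcal N$ on $I_j$ and is again within $r$ of $\Gamma$ at the end of $I_j$. In \eqref{eq:good}, both terms are stopped at the exit from $\mathcal N$.

\emph{Step 3: size of the errors.} Pick $(\theta_0,m^\circ,\Sigma^\circ)\in\Gamma$. Let $\mu_0$ be the law of $m^\circ+(\Sigma^\circ/\gamma)^{1/2}\upsilon$, with $\upsilon$ uniform on $[-\sqrt3,\sqrt3]^d$. For large $\gamma$, it is supported in $B'$. Then the McKean--Vlasov process starts on $\Gamma$. By Hoeffding's inequality, the particle system starts within $r$ of $\Gamma$, except with probability $Ce^{-cN}$.

We apply Lemma~\ref{lem:dom} with $\zeta_0=m^\circ$ and a constant $y_0$ that is independent of $\gamma$. Since $\mu^N_t(\norm{\chi-m_t}^3)\le8\mu^N_t(\norm{\chi-\chi(\zeta_t)}^3)$ and $B$ is bounded,
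\[
\Theta_t\le\frac CN\sum_{i=1}^NY^i_t\min\Big(1,\sqrt{Y^i_t/\gamma}\Big).
\]
For the McKean--Vlasov process, the average is an expectation, so $\Theta_t\le C\gamma^{-1/2}$. For large $\gamma$, \eqref{eq:good} thus holds in every window, and $x_t$ never leaves $\mathcal N$. The two winding coordinates follow $V$ without error, because they do not enter $\ip{\theta,f}$. Hence they keep winding, which proves (i).

For the particle system, the variables $\int_{I_j}Y^i_t\min(1,\sqrt{Y^i_t/\gamma})\,\ud t$ are independent and identically distributed, with mean at most $C\gamma^{-1/2}$. By Jensen's inequality and $\sup_t\E\exp(\alpha Y^i_t/4)<\infty$, they have an exponential moment that is bounded uniformly in $j$ and $\gamma$. For large $\gamma$ and $N$, Bernstein's inequality therefore gives $\int_{I_j}\norm{e_s}\,\ud s\le\sigma/2$, except with probability $e^{-cN}$. By \eqref{eq:pert} and the exponential martingale inequality, the martingale term in \eqref{eq:good} exceeds $\sigma/2$ with probability at most $Ce^{-cN}$. A union bound over the windows that meet $[0,t]$ proves (ii) for large $N$. Enlarging $C$ covers the remaining $N$.
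\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Apply Lemma~\ref{lem:dom} with $y_0=4\gamma\varepsilon^2$. Whenever $Y^i_t\le\sigma\le1$ for all $i$, we have $\norm{G(\theta^N_t,\mu^N_t)-\nabla_\theta\Phi(\zeta_t,\theta^N_t)}\le C\sqrt\sigma$. The field $(\nabla_\theta\Phi,-\nabla_\xi\Phi)$ is strongly monotone. At such times, $\mathcal E_t=\norm{\theta^N_t-\theta_*}^2+\norm{\zeta_t-\xi_*}^2$ therefore satisfies
\[
\dot{\mathcal E}_t\le-2\min(\lambda,\alpha)\,\mathcal E_t+C\sqrt\sigma.
\]
So we can choose $\sigma$ and $t_1$, depending on $\delta$, such that $\mathcal E\le\delta^2$ once all $Y^i$ have stayed below $\sigma$ for a time $t_1$. At time $t_\gamma=1+\alpha^{-1}\log\gamma$, the Gaussian vector $O_{t_\gamma}$ has bounded mean and a covariance that is bounded above and below, uniformly in $\gamma$. Thus each $Y^i$ stays below $\sigma$ on $[t_\gamma,t_\gamma+t_1]$ with probability at least $c$. By independence, $\mP(\tau^N_\delta\le t_\gamma+t_1)\ge c^N$ from every initial state. The Markov property gives $\E\tau^N_\delta\le(t_\gamma+t_1)c^{-N}$.
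\end{proof}

\section{Conclusions}\label{Sec_concl}
Convexity in the parameter and concavity in the attack do not make the small-Lipschitz assumption of \citet{Ding} superfluous. On the saddle-point problems of Assumption~\ref{ass:saddle}, it can be replaced by the inequality \eqref{eq:star}. For polynomial profiles in dimension at least eight, no weaker condition on $U$ and $\alpha$ will do. In particular, the constant $1+\sqrt3$ in Example~\ref{ex:quad} is optimal, and no such profile with a binding attack budget guarantees convergence. Beyond the threshold, a good approximation of the McKean--Vlasov process can be harmful: one particle succeeds quickly, whereas $N$ particles take time $\exp(\Theta(N))$.

The results have three limitations. Theorem~\ref{th:pos} locates the Bayesian minimiser only up to the relaxation error $O(\gamma^{-1/2})$. The examples start from a concentrated particle cloud near the cycle, and we do not know whether uniformly initialised particles reach it. Finally, \eqref{eq:star} restricts the curvature of the loss only at $\theta_*$, and our examples are much more curved at other parameters. The sharp threshold under a curvature bound that is uniform over $X$ remains open.

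\end{document}
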